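# Reachable estimators in Bayesian hierarchical models: When is the MAP estimate connected to the convex regime?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-following selects a local minimizer of a non-convex Gibbs energy by continuation from a convex one. We ask which minimizers can be selected when the hyperparameter path is chosen freely, even with knowledge of the data. For generalized gamma hyperpriors and forward maps with orthogonal columns, we determine exactly how far the path must overshoot a target shape parameter $r_*$ in order to reach the global maximum a posteriori (MAP) estimate. Paths with $r>0$ suffice for almost all data if and only if $r_*\ge 1/\sqrt3$. One explicit, data-independent path then succeeds. In random orthogonal problems with $n$ unknowns, there are $e^{\Theta(n)}$ local minimizers, of which $e^{\Theta(n^{2/5})}$ can be reached. For correlated columns there is no such threshold. For every $0<r_*<1$, there is an open set of problems in which no curve of critical points joins the MAP estimate to the convex regime.

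## 1. Background

Consider the linear inverse problem $b=Ax+\epsilon$, where $A\in\mathbb R^{m\times n}$ has nonzero columns $a_j$ and $\epsilon$ is white Gaussian noise. In the hierarchical model of [2], $x_j$ is Gaussian with variance $\theta_j$, and $\theta_j$ has a generalized gamma distribution. The MAP estimate is the global minimizer of

$$
\mathcal G(x,\theta)=\frac12\|b-Ax\|^2+\sum_{j=1}^n\left[\frac{x_j^2}{2\theta_j}-\eta\log\frac{\theta_j}{\vartheta}+\Big(\frac{\theta_j}{\vartheta}\Big)^r\right].\tag{1.1}
$$

The hyperparameters $r,\eta,\vartheta>0$ are shared by all coordinates. Scales $\vartheta_j$ with fixed ratios reduce to this case by rescaling the columns.

Eliminating $\theta$ leaves a smoothed $\ell_p$ penalty with $p=2r/(1+r)$. The energy is convex when $r\ge1$. Smaller $r$ gives sparser estimates but creates local minima.

## 2. Introduction

Si, Liu and Strang [1] choose among these minima by continuation. They move the hyperparameters from the convex regime to a non-convex target and track the minimizer with an ODE. In their experiments, three different paths give nearly the same estimate, and they ask whether the endpoint is independent of the path.

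We study the set of all possible endpoints. Does it contain the MAP estimate, and how large is it? If it omits the MAP estimate, no tuning of the path will recover that estimate. If it is large, the path is itself a substantial modeling choice.

Continuation from a convex relaxation goes back at least to graduated non-convexity [4]. Guarantees usually concern one prescribed homotopy. They assume that successive minimizers stay in a common basin [5], or impose restricted convexity conditions [6, 7]. Rules for adjusting the scale of a penalty as its shape changes appear in [3], which matches background variances, and in [8], which matches degrees of freedom. A given one-parameter family can fold [10], and Yukawa and Amari [9] show that the global $\ell_p$ regularization path is discontinuous for $p<1$. These results do not decide whether some other path avoids the singularities. Our obstructions hold for all paths at once, and our main construction needs no assumption on the signal.

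We use the classical description of a cusp and its Maxwell set [11]. The counting argument adapts the bump and discretization ideas used by Arias-Castro, Donoho, Huo and Tovey [12] for Hölder curves through random points.

Sections 3.1–3.3 reduce the question to the motion of a wedge in a plane. Section 3.4 establishes the threshold, Section 3.5 counts the endpoints, and Section 3.6 treats correlated columns. Section 4 gives the successful path explicitly, and Section 5 applies the results to the target used in [1]. The longer proofs are in the appendices.

## 3. Theory

### 3.1. Change of Variables

Let $\lambda=2r\eta$, $\theta_0=\vartheta(\eta/r)^{1/r}$ and $\phi=\log(\theta/\theta_0)$. Up to a constant, minimizing (1.1) over the variances gives

$$
F_\psi(x)=\frac12\|b-Ax\|^2+\sum_j\rho(x_j),\qquad
\rho(x)=\min_\phi\left\{\frac{x^2e^{-\phi}}{2\theta_0}+\frac\lambda2\,\frac{e^{r\phi}-1-r\phi}{r^2}\right\},
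$$

where $\psi=(r,\lambda,\theta_0)$.

This formula extends smoothly to all $\psi\in\mathbb R\times(0,\infty)^2$. As in Prentice's parametrization [13], $r=0$ is the log-normal hyperprior. For $r<0$ we recover (1.1) with $\eta<0$. The hyperprior is then proper only if $\eta<-3/2$, but the energy is always well defined. We allow all these values along a path. The original model is the region $r>0$.

Let $\theta$ be the optimal variance at $x$, and put $s=x^2/\theta$. Stationarity gives $s=\lambda(e^{r\phi}-1)/r$. Define $\sigma=d\log s/d\phi=r+\lambda/s$. As $|x|$ increases from $0$ to $\infty$, $\theta$ increases from $\theta_0$ to $\infty$, and $\sigma$ decreases from $\infty$ to $r^+=\max(r,0)$. For $x>0$ we have $x=\sqrt{s\theta}$ and $\rho'=\sqrt{s/\theta}$. Therefore

$$
\rho'(x)=\frac x\theta,\qquad \rho''(x)=\frac1\theta\,\frac{\sigma-1}{\sigma+1},\qquad
\phi=\int_\sigma^\infty\frac{dt}{t(t-r)}.\tag{3.1}
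$$

When $r>0$, we also have

$$
\rho(x)=\frac s2+\frac{s-\lambda\phi}{2r}\sim C_\psi|x|^p\quad\text{as }|x|\to\infty.\tag{3.2}
$$

Fix a target $\psi_*$ with $0<r_*<1$. Stars mark quantities evaluated there.

- A *route* is a continuous path $\psi(t)$, $0\le t\le1$, with $r(0)\ge1$ and $\psi(1)=\psi_*$.
- A *branch* over a route is a continuous curve of critical points $x(t)$ of $F_{\psi(t)}$ with nonsingular Hessian.
- A minimizer of $F_{\psi_*}$ is *reachable* if it is the endpoint of a branch.

Along a branch the Hessian is positive definite, since it is so at $t=0$. It is a Schur complement of the Hessian of $\mathcal G$, so branches over smooth routes are exactly the nonsingular solution paths of [1].

**Remark.** The question is trivial if the $n$ scales may vary independently. Given any nondegenerate local minimizer, hold $x,\theta,\lambda$ fixed, raise $r$ to $1$, and set $\theta_{0,j}=\theta_j(1+rs_j/\lambda)^{-1/r}$. The gradient stays zero, and the Hessian increases by (3.1). Reversing this path reaches the given minimizer.

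### 3.2. The Scalar Problem

When the columns are orthogonal, $F_\psi$ separates into problems

$$
f(x)=\tfrac12(z-e^{u/2}x)^2+\rho(x),\qquad u_j=\log\|a_j\|^2,\quad z_j=a_j^\top b/\|a_j\|.
$$

We represent each by the point $(u,w)$, where $w=\log z^2$. For $r<1$, let

$$
k=k(r)=\frac{r+\sqrt{r^2+3}}3,\qquad\text{equivalently}\qquad r=R(k):=\frac{3k^2-1}{2k}.
$$

Then $k$ is an increasing bijection from $(-\infty,1)$ onto $(0,1)$, with $k>r^+$ and $k(0)=1/\sqrt3$. Call $x$ *large* if $\sigma(x)<k$ and *small* if $\sigma(x)>k$. This *type* plays the role of membership in the support.

For $r^+<\sigma<1$, define

$$
\hat u(\sigma)=\log\frac{1-\sigma}{\theta(1+\sigma)},\qquad
\hat w(\sigma)=\log\frac{4\lambda}{(1-\sigma^2)(\sigma-r)},\qquad (U,V)=(\hat u(k),\hat w(k)).\tag{3.3}
$$

Solving successively for $r$, $\lambda$ and $\theta_0$ shows that $(U,V,k)\in\mathbb R^2\times(0,1)$ are smooth coordinates on $\{r<1\}$. The next lemma identifies them as the tip and direction of a wedge in which $f$ has two minima.

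**Lemma 3.1.** *Let $r<1$. The maximum of $-\rho''$ is $e^U$, attained exactly where $\sigma=k$. For $u\le U$ there are numbers $w_-(u)\le w_+(u)$ with the following properties.*

*(a) $f$ has a large nondegenerate local minimizer if and only if $w>w_-(u)$, and a small one if and only if $w<w_+(u)$. It has at most one of each.*

*(b) For $\tau\ge0$,*

$$
0\le\pm\big(w_\pm(U-\tau)-V-k\tau\big)\le\tfrac23\tau^{3/2}.
$$

*For bounded $\tau$ and $k$ in a compact subset of $(0,1)$, the lower bound improves to $c\tau^{3/2}$ with $c>0$.*

*(c) For $u<U$, the number $\sigma_-=-w_-'(u)$ lies in $(0,k)$, and $e^{w_-}(1-\sigma_-^2)(\sigma_--r)=4\lambda$.*

*Proof.* By (3.1), $\hat u=\log(-\rho'')$. Differentiation gives

$$
\hat u'=\frac{1+2r\sigma-3\sigma^2}{\sigma(1-\sigma^2)(\sigma-r)}
=\frac{(k-\sigma)(3\sigma+1/k)}{\sigma(1-\sigma^2)(\sigma-r)},\qquad \hat w'=-\sigma\hat u'.\tag{3.4}
$$

Thus $\hat u$ has its only critical point at $k$, and it tends to $-\infty$ at both ends. For $u\le U$, let $\sigma_-\le k\le\sigma_+$ solve $\hat u=u$. Set $w_\pm=\hat w(\sigma_\pm)$. Then $w_\pm'=-\sigma_\pm$, which proves (c).

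If $z=0$, the only critical point is $x=0$, which is small. Otherwise assume $z>0$ by symmetry. Critical points are positive and solve

$$
z=Z(x):=e^{u/2}x+e^{-u/2}\rho'(x),\qquad Z'=e^{-u/2}f''.
$$

The function $Z$ runs from $0$ to $\infty$ and decreases exactly where $\sigma_-<\sigma<\sigma_+$. At $\sigma=\sigma_\pm$ we have $e^u\theta=(1-\sigma)/(1+\sigma)$, so $Z^2=4s/(1-\sigma^2)=e^{w_\pm}$. This proves (a).

Since $1/k=\sqrt{r^2+3}-r>\sigma-r$ and $\sigma(1-\sigma^2)<1/2$, equation (3.4) gives $|\hat u'|\ge2|\sigma-k|$. Hence $|\sigma_\pm(U-\tau)-k|\le\sqrt\tau$. Integrating $w_\pm'=-\sigma_\pm$ gives the first part of (b).

Finally, $\sigma_\pm(U-\tau)$ is a continuous function of $(r,\tau)$ alone. On the stated compact sets, (3.4) therefore gives $|\hat u'|\le C|\sigma-k|$ between $\sigma_-$ and $\sigma_+$. The same integration yields the improved lower bound. ∎

Set $U=-\infty$ when $r\ge1$. Then $e^U$ is continuous in $\psi$, because $e^U\le(1-k)/\theta_0$ for $r<1$. Whenever $u>U$, we have $f''>0$ everywhere.

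**Remark.** Appendix A of the arXiv version of [1] concludes that the scalar Hessian is nonsingular for $x\ne0$, which would exclude the folds at $w_\pm$. The factorization used there has a sign error. The lower block of its matrix $S$ should be $r^2\vartheta^{-r}D_\theta^r-\frac12D_\theta^{-1}D_x^2$.

### 3.3. Moving the Wedge

We first give a necessary condition, valid for every $A$. Let

$$
z_j(x)=\frac{a_j^\top\big(b-\sum_{i\ne j}a_ix_i\big)}{\|a_j\|},\qquad w_j(x)=\log z_j(x)^2.
$$

For orthogonal columns these are the constants $z_j$ and $w_j$.

**Lemma 3.2.** *Fix a route and $u<U_*$. Let $t$ be the last time at which $U(t)=u$. For every branch and every $j$ with $\tau_j:=u-u_j\ge0$,*

$$
\begin{aligned}
x_j(1)\text{ large}&\implies w_j(x(t))\ge V(t)+k(t)\tau_j-\tfrac23\tau_j^{3/2},\\
x_j(1)\text{ small}&\implies w_j(x(t))\le V(t)+k(t)\tau_j+\tfrac23\tau_j^{3/2}.
\end{aligned}
$$

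*Proof.* On $[t,1]$ we have $U\ge u_j$. The diagonal Hessian entry $e^{u_j}+\rho''(x_j)$ is positive, so $\sigma(x_j)\ne k$ there. Hence the type of $x_j$ is constant on $[t,1]$. At time $t$, this coordinate is a nondegenerate local minimizer of the scalar problem with data $z_j(x(t))$. Apply Lemma 3.1(a, b). ∎

Conversely, we can prescribe the types by sliding the tip along a curve, with the wedge tangent to that curve.

**Lemma 3.3.** *Let $T\in C^1[u_0,U_*]$ satisfy $0<-T'<1$, $T(U_*)=V_*$ and $-T'(U_*)=k_*$. Let $\psi_u$ have coordinates $(u,T(u),-T'(u))$. Suppose that its wedge satisfies*

$$
w_-^{\psi_u}(v)\le T(v)\le w_+^{\psi_u}(v)\qquad(u_0\le v\le u\le U_*).\tag{3.5}
$$

*Then there is a route, with $r\ge\min R(-T')$, that has the following property. Suppose the columns are orthogonal, all $u_j>u_0$, and no $(u_j,w_j)$ lies on the graph of $T$. Then a branch exists, and for $u_j\le U_*$ its endpoint $x_j(1)$ is large exactly when $w_j>T(u_j)$.*

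*Proof.* First lower $r$ from $1$ to its value at $\psi_{u_0}$, keeping $\lambda$ and $\theta_0$ at their values there. By (3.1) and (3.3), $U$ increases as $r$ decreases, so $U\le u_0$ on this leg. Then follow $\psi_u$ from $u_0$ to $U_*$.

Coordinate $j$ has a unique nondegenerate minimizer while $U<u_j$. When $U=u_j$, this remains true because $w_j\ne T(u_j)$, and the minimizer is large exactly when $w_j>T(u_j)$. By (3.5) and Lemma 3.1(a), a unique nondegenerate minimizer of that type exists at all later times. The implicit function theorem makes this selection continuous. ∎

### 3.4. Reaching the MAP Estimate

The MAP estimate changes type across the Maxwell curve, where the two scalar minima have equal energy.

**Lemma 3.4.** *At the target there is $M\in C^1(-\infty,U_*]$, with $M(U_*)=V_*$, such that the global minimizer of $f$ is nondegenerate and large for $w>M(u)$, and nondegenerate and small for $w<M(u)$. Put $\mu=-M'$. Then:*

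*(a) $\mu$ is strictly increasing, $\mu(-\infty)=r_*$, and $\mu(U_*)=k_*$;*

*(b) $e^M(1-\mu^2)(\mu-r_*)$ is decreasing.*

See Appendix A for the proof.

**Theorem 3.5 (Sharp overshoot).** *Let*

$$
r^\sharp=\frac{3r_*^2-1}{2r_*}<r_*.
$$

*(i) For each $u_0<U_*$ there is one route in $\{r>r^\sharp\}$ that reaches the MAP estimate for every $A$ with orthogonal columns satisfying $u_j>u_0$, and for almost every $b$.*

*(ii) Let $r^\sharp<r_0\le r_*$ and $m\ge n\ge2$. There is an open set of pairs $(A,b)$, including pairs with orthogonal columns, for which no route in $\{r\ge r_0\}$ reaches a MAP estimate.*

*(iii) Any route that succeeds on all the problems in (i) passes through $(U,V,k)=(u,M(u),\mu(u))$ for every $u_0<u<U_*$.*

*Proof.* (i) We apply Lemma 3.3 with $T=M$. Since $R(\mu)>R(r_*)=r^\sharp$, only (3.5) needs checking. Fix $u$, and let $w_\pm$ be the edges for $\psi_u$. The function $M$ is concave, so for $v\le u$,

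$$
M(v)\le M(u)+\mu(u)(u-v)\le w_+(v).
$$

For the lower edge, put $\tilde r=R(\mu(u))\le r_*$ and $J(\sigma)=(1-\sigma^2)(\sigma-\tilde r)$. The derivative $J'=1+2\tilde r\sigma-3\sigma^2$ is positive on $(0,\mu(u))$. As a function of $v$,

$$
e^MJ(\mu)=e^M(1-\mu^2)(\mu-r_*)\cdot\Big(1+\frac{r_*-\tilde r}{\mu-r_*}\Big)
$$

is a product of positive nonincreasing functions, by Lemma 3.4. Lemma 3.1(c) therefore gives

$$
e^{M(v)}J(\mu(v))\ge e^{M(u)}J(\mu(u))=e^{w_-(v)}J(\sigma_-(v)).
$$

Wherever $w_-(v)>M(v)$, it follows that $\mu(v)>\sigma_-(v)$, that is, $(w_--M)'(v)>0$. So a positive value of $w_--M$ could not return to zero at $v=u$. Hence $w_-\le M$.

(ii) Since $k(r_0)>r_*$, we can choose $u_2<U_*$ with $\mu(u_2)<k(r_0)$. Choose $\tau>0$ with $\frac23\sqrt\tau<k(r_0)-\mu(u_2)$, and let $u_1=u_2-\tau$. As $M(u_1)-M(u_2)\le\mu(u_2)\tau$, there are $w_1,w_2$ with

$$
w_1>M(u_1),\qquad w_2<M(u_2),\qquad w_1-w_2<k(r_0)\tau-\tfrac23\tau^{3/2}.\tag{3.6}
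$$

Take an orthogonal problem with these two points, and with $z_j=0$ for $j>2$. Its MAP estimate has $x_1$ large and $x_2$ small. If a route in $\{r\ge r_0\}$ reached it, Lemma 3.2 at $u=u_2$ would give

$$
w_1(x(t))-w_2(x(t))\ge k(r_0)\tau-\tfrac23\tau^{3/2},
$$

contradicting (3.6).

To obtain an open set, note that every critical point, for every $\psi$, satisfies

$$
(Ax)^\top(b-Ax)=\sum_jx_j^2/\theta_j\ge0,\qquad\text{so}\qquad\|Ax\|\le\|b\|.\tag{3.7}
$$

Near our example, critical points are thus bounded uniformly in $\psi$, and $z_j(x)$ is uniformly close to its unperturbed value. The global minimizers stay near the unperturbed one, so they keep their types. The contradiction persists.

(iii) The time $t$ in Lemma 3.2 depends only on the route and $u$. Apply that lemma to scalar problems approaching $(u-\tau,M(u-\tau))$ from above and from below. We obtain

$$
|M(u-\tau)-V(t)-k(t)\tau|\le\tfrac23\tau^{3/2}
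$$

for all small $\tau>0$. Hence $V(t)=M(u)$ and $k(t)=\mu(u)$. ∎

**Corollary 3.6.** *Within the original model $r>0$, the MAP estimate is reachable for every $A$ with orthogonal columns and almost every $b$ if and only if*

$$
r_*\ge1/\sqrt3,\qquad\text{equivalently}\qquad p_*\ge\sqrt3-1.
$$

*Proof.* If $r^\sharp\ge0$, use (i). Otherwise use (ii) with $r_0=0$. ∎

The threshold does not depend on $\eta_*$ or $\vartheta_*$. Taking $r_0=r_*$ in (ii) also shows that routes along which $r$ only decreases are insufficient for every target.

### 3.5. The Number of Reachable Minimizers

Suppose the columns are orthogonal and the $n$ points $(u_j,w_j)$ are independent. Assume they have a common density that is supported on $I\times\mathbb R$ and is continuous and positive there, where $I\subset(-\infty,U_*)$ is a compact interval. This holds, for example, when the $u_j$ are uniform on $I$, the true coefficients are i.i.d. and independent of them, and the noise is Gaussian.

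**Theorem 3.7 (Counting).** *There are constants $c,C>0$ such that the following hold with probability tending to one as $n\to\infty$.*

*(i) $F_{\psi_*}$ has between $e^{cn}$ and $2^n$ local minimizers.*

*(ii) The number of reachable minimizers lies between $e^{cn^{2/5}}$ and $e^{Cn^{2/5}}$. This remains true if routes are restricted to $\{r\ge r_0\}$ for a fixed $r_0<r_*$.*

*(iii) Fix $r_0\le r_*$ with $\mu<k(r_0)$ somewhere on $I$. Every minimizer reachable within $\{r\ge r_0\}$ differs in type from the MAP estimate in at least $cn$ coordinates.*

The exponent comes from the width of the wedge. Over a horizontal distance $\delta$, a route can bend the boundary between the two types by about $\delta^{3/2}$. Such a bend encloses about one point when $n\delta^{5/2}\approx1$, which leaves about $n^{2/5}$ binary choices. See Appendix B for the proof.

### 3.6. Correlated Columns

The obstruction in Theorem 3.5 uses unequal column norms, which the sensitivity scaling of [2, 3] removes. Correlation creates a stronger obstruction that survives this scaling.

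**Theorem 3.8 (Isolation).** *For every target with $0<r_*<1$, there are a $4\times5$ matrix $A^0$ with unit columns and a vector $b^0$ with the following property. For all $(A,b)$ near $(A^0,b^0)$, no continuous curve of critical points over any route ends at a MAP estimate.*

Here the curve may pass through singular Hessians and saddle points, so the theorem also covers arclength continuation around folds. The proof finds a wall in $x$-space that separates the MAP estimate from the convex minimizers and contains no critical point for any $\psi$. See Appendix C.

## 4. Methods

### 4.1. The Tangency Condition

The second leg of the route in Lemma 3.3 satisfies $\dot V+k\dot U=0$. This condition is forced.

**Proposition 4.1.** *Suppose a $C^1$ route has $r<1$ and $\dot V+k\dot U\ne0$ at an interior time $t_0$. Then it has no branch for an open set of scalar problems. This applies to every $C^1$ route that crosses $r=1$ with $\dot r\ne0$.*

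*Proof.* Take $u=U(t_0)-K\varepsilon$, where $K>|\dot U(t_0)|$ and $\varepsilon>0$ is small. Then $U>u$ on $[t_0,t_0+\varepsilon]$, so a branch cannot change type there. By Lemma 3.1(b), the intervals $[w_-(u),w_+(u)]$ at the two ends have length $O(\varepsilon^{3/2})$. They are displaced by $(\dot V+k\dot U)\varepsilon+o(\varepsilon)$, so they are disjoint. Any $w$ strictly between them forces a change of type. These conditions are open in $(u,w)$.

For the last claim, differentiate (3.3), using $\hat u'(k)=\hat w'(k)=0$:

$$
\dot V+k\dot U=\frac{\dot\lambda}\lambda-k\frac{\dot\theta_0}{\theta_0}+\dot r\int_k^\infty\frac{(\sigma-k)\,d\sigma}{\sigma(\sigma-r)^2}.
$$

As $r\uparrow1$, the integral diverges by Fatou's lemma, while the first two terms stay bounded. ∎

### 4.2. The Algorithm

The route of Theorem 3.5 can be tabulated before the data are observed.

**Algorithm 4.1 (Overshooting route).** The inputs are the target and a number $u_0<\min(U_*,u_1,\dots,u_n)$.

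1. For $u_0\le u<U_*$, find the $z>0$ at which the two minimizers $x_1,x_2$ of the target scalar problem have equal energy. Set $M=\log z^2$ and $\mu=1-e^{u/2}(x_1+x_2)/z$.
2. Define $\psi_u$ by
$$
r=\frac{3\mu^2-1}{2\mu},\qquad\lambda=\frac{e^M(1-\mu^2)^2}{8\mu},\qquad\theta_0=e^{-u}\,\frac{1-\mu}{1+\mu}\Big(1-\frac r\mu\Big)^{1/r},
$$
taking the limit when $r=0$. Set $\psi_{U_*}=\psi_*$.
3. Solve the convex problem with $r=1$ and the $\lambda,\theta_0$ of $\psi_{u_0}$. Track the minimizer while lowering $r$ until $\psi_{u_0}$ is reached.
4. Track it along $\psi_u$ to the target.

During step 4, $r$ increases to $r_*$.

## 5. Demonstration

The experiments in [1] use the target $(r,\eta,\vartheta)=(\frac12,10^{-5},10^{-6})$. Here $r^\sharp=-1/4$ and $e^{U_*}\approx4.0\times10^{13}$.

First we bound $\mu$, using the notation of Appendix A. Stability of the large minimizer and (3.1) give $\theta_2/\theta_1>e^{U_*-u}$, so $2h>U_*-u$. Equation (A.3) gives $\nu<1+\nu\mathcal L(h/2)$, that is,

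$$
\mu<\frac12\Big(1-\frac h{e^h-1}\Big)^{-1}.
$$

For column norms up to $10^5$ we have $h>4$, and so $\mu<0.541<1/\sqrt3$. Theorem 3.7(iii) therefore applies with $r_0=0$ throughout this range. In large random orthogonal problems, every branch over a route with $r>0$ disagrees with the MAP estimate on a positive fraction of the types.

For a two-dimensional illustration, take

$$
A=\operatorname{diag}(1,\ 1.003),\qquad b_1^2=4000.1,\qquad b_2^2=3987.9.
$$

For a column norm $a$ near $1$, comparing the two scalar minima gives $e^M=4000/a$ to within $0.01$. So the MAP estimate has $x_1$ large and $x_2$ small. With $\tau=2\log1.003$,

$$
w_1-w_2\approx0.003055<0.003150\approx\tau/\sqrt3-\tfrac23\tau^{3/2}.
$$

By (3.6), no route with $r>0$ reaches this estimate. Algorithm 4.1 reaches it by passing through the log-normal hyperprior to $r\approx-1/4$ and then returning.

## 6. Discussion

Being connected to the convex regime is a real restriction on a local minimizer, but it need not single one out, and it can exclude the MAP estimate. For orthogonal columns, the type of coordinate $j$ is fixed at the last time its scalar problem is convex. The selected support is therefore governed by priors met along the way, which is why the successful route must visit shapes below the target.

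Our positive result is limited to orthogonal columns, and Theorem 3.8 shows that some restriction on $A$ is necessary. It remains to find wider classes of forward maps for which the MAP estimate is always reachable. All our results concern continuous tracking. A corrector that jumps to another minimizer at a fold may reach more estimates, and would need a separate analysis.

## Appendix A. Proof of Lemma 3.4

We drop the stars, so $0<r<1$.

**The Maxwell curve.** For $u<U$, $z>0$ and $w_-<w<w_+$, let $x_1<x_2$ be the two minimizers. The difference $f(x_2)-f(x_1)$ has $z$-derivative $-e^{u/2}(x_2-x_1)<0$. Since $f'=e^{u/2}(Z-z)$, the difference is positive at $w_-$ and negative at $w_+$. Its unique zero defines a smooth function $M(u)$, and $M\to V$ as $u\to U$. The statements about the global minimizer follow.

On this curve, put $d=e^u$, $c=\sqrt d\,z$ and $y_i=\rho'(x_i)=c-dx_i$. Define

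$$
X=\frac{x_1+x_2}2,\quad Y=\frac{y_1+y_2}2,\quad h=\frac12\log\frac{\theta_2}{\theta_1},\quad g=\frac12\log\frac{s_2}{s_1},\quad S=\sqrt{s_1s_2}.
$$

Differentiating the equality of energies along the curve gives $\partial_dc=X$. Hence $(d+\rho''(x_i))\,\partial_dx_i=X-x_i$. So $x_1$ increases and $x_2$ decreases with $u$, and $h$ is strictly decreasing in $u$.

As $u\to U$, both minimizers converge to the unique critical point at the tip, so $h\to0$. As $u\to-\infty$, $x_1$ stays small while $\sigma(x_2)<\sigma_-(u)\to r$, so $h\to\infty$.

**Identities.** From $M=2\log c-u$ and $c=Y+dX$, we get $\mu=(Y-dX)/(Y+dX)$. Substitute $d=(y_1-y_2)/(x_2-x_1)$, $x_iy_i=s_i$, $x_2y_1=Se^h$ and $x_1y_2=Se^{-h}$. This gives

$$
\mu=\frac{\sinh g}{\sinh h},\qquad e^M(1-\mu^2)=4XY=2S(\cosh g+\cosh h).\tag{A.1}
$$

Equality of energies says that $\rho(x_2)-\rho(x_1)=Y(x_2-x_1)=S(\sinh g+\sinh h)$. By (3.2), the left side is $S\sinh g+(S\sinh g-\lambda h)/r$. Therefore

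$$
\mu-r=\frac{\lambda h}{S\sinh h}>0.\tag{A.2}
$$

Next, $(\lambda+rs_2)/(\lambda+rs_1)=e^{2rh}$ gives $\lambda/S=r(\sinh g\coth rh-\cosh g)$. Let $\mathcal L(t)=\coth t-1/t$, which is positive and increasing for $t>0$. Eliminating $\lambda/S$ from (A.2) gives

$$
\cosh g=\mathcal L(rh)\sinh g+\frac{\sinh h}h.
$$

With $\nu=\mu h$, this reads

$$
\frac{h\cosh g}{\sinh h}=\sqrt{\nu^2+(h/\sinh h)^2}=1+\nu\mathcal L(rh).\tag{A.3}
$$

Square the last equality. Using $\mathcal L'(t)=t^{-2}-\sinh^{-2}t=1-\mathcal L(t)^2-2\mathcal L(t)/t$, we obtain

$$
\mu^2\frac{\mathcal L'(rh)}{\mathcal L'(h)}+2\mu(\mu-r)\int_0^1\frac{\mathcal L'(trh)}{\mathcal L'(h)}\,dt=1.\tag{A.4}
$$

**Part (a).** We claim that $\mathcal L'(\alpha h)/\mathcal L'(h)$ is strictly increasing in $h$ for $0<\alpha<1$. It suffices to show that

$$
\frac{h\mathcal L''(h)}{\mathcal L'(h)}=-2+\frac{h\Phi'}{\Phi^2-\Phi},\qquad \Phi=\Big(\frac{\sinh h}h\Big)^2,
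$$

is strictly decreasing. The expansions of $\sinh^2h$ and $\sinh^4h$ give $\Phi=\sum_{j\ge0}\beta_jh^{2j}$ and $\Phi^2=\sum_{j\ge0}q_j\beta_jh^{2j}$, where

$$
\beta_j=\frac{2^{2j+1}}{(2j+2)!},\qquad q_j=\frac{4^{j+2}-4}{(2j+3)(2j+4)}.
$$

For $j\ge1$, the coefficients of $\Phi^2-\Phi$ and $h\Phi'$ have ratio $(q_j-1)/(2j)$. This ratio is strictly increasing, because $q_1=2$ and $q_{j+1}/q_j>4\cdot30/56>2$. A quotient of entire power series with positive coefficients is strictly increasing on $(0,\infty)$ when the coefficient ratios are strictly increasing [14]. The claim follows.

The left side of (A.4) is thus strictly increasing in both $h$ and $\mu$ on $\mu>r$. So $\mu$ decreases with $h$ and increases with $u$.

As $h\to0$, equation (A.4) becomes $3\mu^2-2r\mu=1$, so $\mu\to k$. In particular, $M$ is $C^1$ up to $U$. As $h\to\infty$, the integral in (A.4) equals $\mathcal L(rh)/(rh\mathcal L'(h))\sim h/r$, so $\mu\to r$.

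**Part (b).** The function $\sqrt{\nu^2+(h/\sinh h)^2}-\nu\mathcal L(rh)$ is convex in $\nu$, is less than $1$ at $\nu=0$, and is decreasing in $h$. Hence the unique positive solution $\nu$ of (A.3) increases with $h$. By (A.1)–(A.3),

$$
e^M(1-\mu^2)(\mu-r)=2\lambda\big(1+h\coth h+\nu\mathcal L(rh)\big).
$$

The right side increases with $h$, so it decreases with $u$. ∎

## Appendix B. Proof of Theorem 3.7

Constants may change from line to line but do not depend on $n$. Almost surely no point lies on an edge of the target wedge, so a local minimizer is determined by its types.

**Parts (i) and (iii).** A point inside the target wedge allows two types, and any other point allows one. The wedge has positive probability, which proves (i).

For (iii), choose two points over the interior of $I$ that satisfy (3.6). Surround them by boxes so small that every pair of points, one from each box, still satisfies (3.6). A reachable minimizer must then disagree with the MAP estimate at all sample points in at least one box. Each box contains at least $cn$ points with probability tending to one.

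For (ii), divide $I$ into $N=\lceil n^{2/5}\rceil$ cells $I_i=(v_{i-1},v_i]$ of length $\delta$. Put $\varepsilon=\delta^{3/2}$. Then $n\delta\varepsilon$ is bounded above and below by positive constants.

**Lower bound.** Let $\chi$ be smooth, supported in $[0,1]$, and equal to $1$ on $[\frac13,\frac23]$. Fix $u_0<\min I$. For $\omega\in\{\pm1\}^N$, define

$$
T_\omega(u)=V_*+k_*(U_*-u)+\gamma\varepsilon\sum_i\omega_i\,\chi\Big(\frac{u-v_{i-1}}\delta\Big).
$$

We have $|T_\omega'+k_*|\le C\gamma\delta^{1/2}$ and $|T_\omega''|\le C\gamma\delta^{-1/2}$. Together these give $|T_\omega'(u)-T_\omega'(v)|\le C\gamma|u-v|^{1/2}$. Thus $T_\omega(v)$ differs from the tangent at $u$ by at most $C\gamma|u-v|^{3/2}$.

For a small fixed $\gamma>0$, Lemma 3.1(b) now gives (3.5), so Lemma 3.3 applies. The resulting routes satisfy $r\ge r_*-o(1)$. Almost surely no sample point lies on any of the finitely many graphs.

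Over the middle third of $I_i$, consider the points within vertical distance $\gamma\varepsilon$ of the unperturbed line. This region has probability at least $c/n$, and the type of any point in it is determined by $\omega_i$. Each region is occupied with probability bounded below, and the occupation indicators are negatively correlated. By Chebyshev's inequality, at least $cN$ regions are occupied with probability tending to one. This gives $2^{cN}$ different endpoints.

**Upper bound.** Choose $W>\max_I|w_\pm|$ for the target wedge. Let $E$ be the event that every cell has a sample point with $w\in[W,W+1]$ and another with $w\in[-W-1,-W]$. Then $\Pr(E^c)\le2Ne^{-cn\delta}\to0$. In every local minimizer, the first kind of point is large and the second is small.

Take a reachable minimizer and apply Lemma 3.2 at each $u=v_i$. This gives lines with slopes in $(-1,0)$. Round the values of the $i$th line at $v_{i-1}$ and $v_i$ to the nearest multiples of $\varepsilon$, and call the resulting line $L_i$.

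On $I_{i-1}\cup I_i$, where $I_0=\emptyset$, the rounding error is at most $\frac32\varepsilon$. The error term in Lemma 3.2 is at most $\frac23(2\delta)^{3/2}<2\varepsilon$. So over these two cells, points above $L_i+4\varepsilon$ are large and points below $L_i-4\varepsilon$ are small. On $E$, and for large $n$, we also have $|L_i|\le W+3$ over these cells.

For any sequence $L=(L_i)$ of rounded lines obeying this last bound, define the disjoint regions

$$
\begin{aligned}
D_L&=\bigcup_{i\le N}\{u\in I_i,\ |w-L_i(u)|\le4\varepsilon\},\\
B_L&=\bigcup_{i<N}\{u\in I_i,\ \min(L_i,L_{i+1})+4\varepsilon<w<\max(L_i,L_{i+1})-4\varepsilon\}.
\end{aligned}
$$

If $L$ comes from a reachable minimizer, it determines all types outside $D_L$. Moreover, $B_L$ contains no sample point, since such a point would be both large and small. Write $\#$ for the number of sample points in a region and $P$ for the law of one point. The number $\mathcal N$ of reachable minimizers satisfies

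$$
\mathbb E[\mathcal N\mathbf 1_E]\le\sum_L\mathbb E\big[2^{\#D_L}\mathbf 1_{\{\#B_L=0\}}\big]
=\sum_L\big(1+P(D_L)-P(B_L)\big)^n\le\sum_Le^{nP(D_L)-nP(B_L)}.
$$

All these regions lie in a fixed compact set, where the density is bounded above and below. In particular, $nP(D_L)\le CN$.

Let $\xi_i\in\mathbb Z^2$ list the values of $(L_{i+1}-L_i)/\varepsilon$ at the ends of $I_i$. The mean absolute value of an affine function on an interval is at least a quarter of its maximum absolute value. So the part of $B_L$ over $I_i$ has area at least $\delta\varepsilon(\|\xi_i\|_\infty/4-8)$, and

$$
nP(B_L)\ge c\sum_i\|\xi_i\|_\infty-CN.
$$

The sequence $L$ is determined by the $\xi_i$ and by $L_1$, for which there are $O(\varepsilon^{-2})$ choices. Therefore

$$
\mathbb E[\mathcal N\mathbf 1_E]\le C\varepsilon^{-2}e^{CN}\Big(\sum_{\xi\in\mathbb Z^2}e^{-c\|\xi\|_\infty}\Big)^{N-1}\le e^{C'N}.
$$

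Markov's inequality completes the proof. ∎

## Appendix C. Proof of Theorem 3.8

Write $p=p_*<1$. Choose $0<\gamma<1$ with $2\gamma^{-p}<3(2/3)^p$.

Decompose $\mathbb R^4$ orthogonally into a line, a plane and a second line. Let $v_0$ be a unit vector in the first line. Let $v_1,v_2,v_3$ be unit vectors in the plane with sum zero, and let $v_4=-v_5$ be unit vectors in the second line. Define the columns of $A^0$ by

$$
a_j=\alpha_jv_0+\sqrt{1-\alpha_j^2}\,v_j,\qquad\alpha_1=\alpha_2=\alpha_3=\tfrac12,\quad\alpha_4=\alpha_5=\tfrac\gamma2.
$$

The kernel of $A^0$ is spanned by $\kappa^0=(2\gamma,2\gamma,2\gamma,-3,-3)$. Put $b^0=\beta v_0$ with $\beta>0$, and let

$$
\Omega(x)=\min(|x_1|,|x_2|,|x_3|)-\max(|x_4|,|x_5|).
$$

**MAP estimates have $\Omega<0$.** The solutions of $A^0x=v_0$ are

$$
x^t=\Big(\tfrac{2t}3,\tfrac{2t}3,\tfrac{2t}3,\tfrac{1-t}\gamma,\tfrac{1-t}\gamma\Big),\qquad\|x^t\|_p^p=3(2/3)^p|t|^p+2\gamma^{-p}|1-t|^p.
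$$

Since $|t|^p+|1-t|^p\ge1$, the last expression has the unique minimizer $t=0$.

Let $\beta\xi$ be a MAP estimate for $(A^0,b^0)$, and compare its energy with that of $\beta x^0$. By (3.2), as $\beta\to\infty$ the vector $\xi$ stays bounded, $\|v_0-A^0\xi\|^2=O(\beta^{p-2})$, and $\limsup\|\xi\|_p^p\le\|x^0\|_p^p$. Hence $\xi\to x^0$.

Fix $\beta$ so large that every MAP estimate has $\Omega<0$. By coercivity of $\rho$ and continuity, the same holds near $(A^0,b^0)$.

**No critical point has $\Omega=0$.** We claim this for all $\psi$ at once, on some neighborhood of $(A^0,b^0)$. Otherwise there is a sequence $(A,b)\to(A^0,b^0)$, with arbitrary hyperparameters and with critical points $x$ on the wall $\Omega=0$. After passing to a subsequence and relabeling within the groups $\{1,2,3\}$ and $\{4,5\}$,

$$
|x_5|\le|x_4|=|x_3|\le|x_1|,|x_2|,\qquad\text{so}\qquad\theta_5\le\theta_4=\theta_3\le\theta_1,\theta_2.\tag{C.1}
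$$

Let $y=A^\top(b-Ax)$, so that $y_j=x_j/\theta_j$. Choose kernel vectors $\kappa\to\kappa^0$ of $A$. Then $\kappa^\top y=0$.

By (3.7), $x=\ell\kappa+O(1)$ for some scalars $\ell$. If $|\ell|$ were large, each $y_j$ would have the sign of $\ell\kappa_j$, contradicting $\kappa^\top y=0$. So $x$ is bounded.

Using the columns of $A^0$, let $c_j=1-a_j^\top a_{j'}>0$, where $j'\ne j$ is in the same group as $j$. Put

$$
\pi_j=y_j+c_jx_j=(1+c_j\theta_j)y_j.
$$

At $(A^0,b^0)$, the formula $y=A^\top(b-Ax)$ makes $\pi_j$ constant on each group. Along our sequence, the differences within each group therefore tend to zero.

By (C.1), $|y_3|=|y_4|$, and $|\pi_3|$ and $|\pi_4|$ are within a fixed factor of each other. They are bounded away from zero. Otherwise all $\pi_j$ would tend to zero along a subsequence. Since $x_j$ and $y_j$ have the same sign, both $x$ and $y$ would then tend to zero, contradicting $y+A^\top Ax=A^\top b$.

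It follows that $\pi_1/\pi_3$, $\pi_2/\pi_3$ and $\pi_5/\pi_4$ tend to $1$. So $y$ has constant sign on each group, $y_3\ne0$, and (C.1) gives

$$
|y_1|,|y_2|\le(1+o(1))|y_3|,\qquad|y_5|\ge(1-o(1))|y_3|.
$$

Now $\kappa^\top y=0$ yields $(6-o(1))|y_3|\le(6\gamma+o(1))|y_3|$. This contradicts $\gamma<1$ and proves the claim.

**Convex minimizers have $\Omega>0$.** Fix one $\psi$ with $r\ge1$. At $(A^0,b^0)$, uniqueness and symmetry show that the minimizer has the form $(\xi,\xi,\xi,\zeta,\zeta)$. Its residual is a nonzero multiple of $v_0$, so $\rho'(\zeta)=\gamma\rho'(\xi)\ne0$. Since $\rho'$ is odd and increasing, $|\zeta|<|\xi|$.

Thus $\Omega>0$ for this $\psi$ and all nearby $(A,b)$. The minimizer depends continuously on $\psi$ in the connected set $\{r\ge1\}$ and never meets the wall. So $\Omega>0$ throughout the convex regime.

A curve of critical points over a route therefore starts with $\Omega>0$ and never has $\Omega=0$. It cannot end at a MAP estimate. ∎
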